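# Parametric reverse-convex programming: a dimension-free elimination theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proven that every projection of a set defined by $m$ concave inequalities is again defined by concave inequalities, and that $2^{2^m}$ of them suffice however many variables are eliminated. Doubly exponential growth is unavoidable. The optimal value of a reverse-convex programming (RCP) problem that is jointly concave in its variables and parameters is therefore piecewise-concave. When the linear constraints define a polytope, this value is an explicit max–min of convex reverse problems, with no regularity assumption. The elimination may be iterated: every set defined from finitely many convex sets by "and", "or", and real quantifiers is a finite union of convex sets. Polynomial-time algorithms follow for three problems: linear finite adaptability with right-hand-side uncertainty, for fixed numbers of policies and of facets of the uncertainty set; linear real arithmetic, for fixed numbers of disjunctions and quantifier blocks; and integer feasibility of the sets just described, for convex semialgebraic data in a fixed total number of variables.

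## 1 Introduction

The subject of this paper is the parametric RCP problem

$$
\begin{array}{rl}
v(x)=\ \inf\limits_{y} & g_0(x,y)\\
\text{subject to} & g_i(x,y)\le 0,\quad i=1,\dots,m,
\end{array}\tag{1}
$$

where $y\in\mathbb R^n$ are the decision variables, $x\in\mathbb R^p$ are parameters, and every $g_i:\mathbb R^p\times\mathbb R^n\to\mathbb R$ is jointly concave. Linear constraints, bounds included, count among the $m$.

**Definition 1 (Reverse-convex sets).** A set is *reverse-convex with $m$ constraints* if it is defined by $m$ inequalities $g_i\le 0$ with finite concave $g_i$. Equivalently, its complement is a union of $m$ open convex sets.

The equivalence holds because an open convex set is the positivity set of its signed distance function, which is concave. Constants serve for the empty set and the whole space.

Ueing [17] and Hillestad and Jacobsen [9] showed that, under suitable strictness assumptions, a global minimum of an RCP problem also solves a convex *reverse problem*, in which the cost is maximized and the active inequalities are reversed. Bunin [4] made this the basis of a general global optimization method. He introduces auxiliary variables, approximates each nonlinearity by a piecewise-concave function (a finite maximum of concave functions [18]), and enumerates the reverse problems. His point is that the cost of enumeration is governed by the number of constraints and by its excess over the dimension, rather than by the dimension alone. The guarantee requires "RCP regularity" and a constraint qualification, and he leaves their removal open.

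Underneath this method lies a more basic question: what remains when variables are eliminated from a reverse-convex system? For linear systems the answer is Fourier–Motzkin elimination, and for convex systems it is the convexity of projections. For polynomial systems there is quantifier elimination [1], which depends on the degree and does not preserve concavity. For concave systems no finiteness is evident, since two constraint boundaries may cross infinitely often. Enumeration does not settle the matter either, because the winning reverse problem is selected by a feasibility test that is nonconvex in $x$.

The answer obtained here, of which no earlier statement is known to the author, is the following:

> *Eliminating variables from a reverse-convex system leaves a reverse-convex system, whose size is bounded in terms of the number of constraints alone.*

This is proven in Section 2, with no assumption of smoothness or boundedness.

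Section 3 assumes that the linear constraints define a polytope, and derives a formula for the optimal value that needs neither regularity nor a constraint qualification. The same argument solves the linear finite adaptability problem of Bertsimas and Caramanis [3], with right-hand-side uncertainty in a polytope having boundedly many facets, for every fixed number $k$ of policies. Kedad-Sidhoum, Medvedev, and Meunier [10] had obtained this for $k\le 3$.

Section 4 treats alternating quantifiers. Linear real arithmetic is shown to be fixed-parameter tractable in the numbers of disjunctions and quantifier blocks, with no bound on the number of variables. The fixed-dimension integer programming theorem of Khachiyan and Porkolab [11] is then extended from convex semialgebraic sets to the nonconvex sets that they define without negation. Section 5 shows that the doubly exponential cost of one elimination and the tower-type cost of many cannot be avoided.

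The following conventions are used throughout:

- For $K\subseteq\mathbb R^p\times\mathbb R^n$, the fiber over $x$ is $K(x)=\{y:(x,y)\in K\}$ and the projection is $\pi K=\{x:K(x)\ne\varnothing\}$.
- A *positive combination* of $M$ sets is any set obtained from them by finite unions and intersections, empty ones included. It may be written both as an intersection of unions and as a union of at most $2^M$ intersections.
- Cardinality is written $\#$, and $\|\cdot\|$ is the Euclidean norm.

## 2 The RCP Projection

Let $\mathcal X=\{(x,y):g_i(x,y)\le0,\ i=1,\dots,m\}$, and let $K_i=\{g_i>0\}$ be the open convex set that constraint $i$ excludes. The set of infeasible parameters is

$$
G=\mathbb R^p\setminus\pi\mathcal X=\{x:K_1(x)\cup\dots\cup K_m(x)=\mathbb R^n\}.
$$

**Definition 2 (Reverse sets).** For $S\subseteq\{1,\dots,m\}$ with $1\le\#S\le n+1$, the *reverse set* of $S$ is

$$
R_S=\{x:\text{there is }y\text{ with }g_i(x,y)>0\text{ for all }i\in S\}.
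$$

The family of all such $S$ with $x\in R_S$ is denoted by $\mathcal N(x)$.

Each $R_S$ is a projection of an open convex set, and so is open and convex. The central step is that infeasibility depends only on $\mathcal N(x)$, and does so monotonically. The proof borrows the partition-of-unity device from covering theorems of Knaster–Kuratowski–Mazurkiewicz type [12]. Here, the weights are taken at one parameter value and the vectors at another.

**Lemma 1 (Transfer of infeasibility).** *If $x\in G$ and $\mathcal N(x)\subseteq\mathcal N(x')$, then $x'\in G$.*

*Proof.* Suppose that $(x',y')\in\mathcal X$, and translate the $y$-space so that $y'=0$. Empty $K_i$ may be discarded. Separating $(x',0)$ from the open convex set $K_i$ gives vectors $b_i,a_i$ with

$$
b_i^T(\xi-x')+a_i^Ty>0\quad\text{for all }(\xi,y)\in K_i .
$$

Choose $c>0$ with $c\ge b_i^T(x-x')$ for all $i$. Then

$$
a_i^Ty>0\ \text{ on }K_i(x'),\qquad a_i^Ty>-c\ \text{ on }K_i(x).\tag{2}
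$$

Since $x\in G$, the weights

$$
\lambda_i(y)=\frac{\max(g_i(x,y),0)}{\sum_j\max(g_j(x,y),0)}
$$

are defined and continuous on all of $\mathbb R^n$. Put $V(y)=\sum_i\lambda_i(y)a_i$. By (2), $V(y)^Ty>-c$ everywhere.

For $\rho>0$, the field $W(y)=V(y)+(c/\rho^2)y$ therefore satisfies $W(y)^Ty>0$ on the sphere $\|y\|=\rho$. It must vanish at some $y_\rho$ with $\|y_\rho\|\le\rho$. Otherwise, Brouwer's theorem would give a fixed point of $y\mapsto-\rho W(y)/\|W(y)\|$, which would be a point of the sphere with $W(y)^Ty<0$. Hence $\|V(y_\rho)\|\le c/\rho$.

The vector $V(y_\rho)$ is a convex combination of the $a_i$ indexed by $T_\rho=\{i:y_\rho\in K_i(x)\}$. One set $T$ occurs as $T_\rho$ for arbitrarily large $\rho$, so $0\in\operatorname{conv}\{a_i:i\in T\}$. Carathéodory's theorem gives $S\subseteq T$ with $\#S\le n+1$ and

$$
0\in\operatorname{conv}\{a_i:i\in S\}.\tag{3}
$$

By construction $S\in\mathcal N(x)$, and thus $S\in\mathcal N(x')$. Some $y$ therefore lies in $K_i(x')$ for all $i\in S$. By (2), $a_i^Ty>0$ for all $i\in S$, which contradicts (3). ∎

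**Theorem 1 (Elimination theorem).** *The set $G$ is a positive combination of the reverse sets. Consequently, $\pi\mathcal X$ is reverse-convex with at most $2^M$ constraints, where*

$$
M=\sum_{j=1}^{n+1}\binom mj<2^m .
$$

*Proof.* For $x\in G$, the open convex set $\bigcap_{S\in\mathcal N(x)}R_S$ contains $x$, and by Lemma 1 it is contained in $G$. Hence

$$
G=\bigcup_{x\in G}\ \bigcap_{S\in\mathcal N(x)}R_S ,
$$

and at most $2^M$ different families $\mathcal N(x)$ occur. ∎

Auxiliary variables can thus shorten an exact RCP description, but cannot provide one for a set that has none without them. The theorem also yields a concave counterpart of the rule that partial minimization preserves convexity.

**Corollary 1 (Piecewise-concavity of the optimal value).** *The function $v$ in (1) is the maximum of at most $2^{2^{m+1}}$ concave functions with values in $[-\infty,+\infty]$. The infimum in (1) is attained whenever it is finite.*

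*Proof.* Add the constraint $g_0(x,y)-t\le0$ and project onto $(x,t)$. By Theorem 1 the projection is closed. It therefore equals $\{(x,t):t\ge v(x)\}$, which proves attainment. Its complement is a union of at most $2^{2^{m+1}}$ convex sets $C_l$. The functions $p_l(x)=\sup\{t:(x,t)\in C_l\}$ are concave, and $v=\max_lp_l$. ∎

## 3 Enumeration Without RCP Regularity

Theorem 1 does not say which positive combination occurs. An explicit one is available when the linear constraints define a full-dimensional polytope $Y\subset\mathbb R^n$, $n\ge1$, that does not depend on $x$. This is assumed throughout the section, and $g_1,\dots,g_m$ now denote only the remaining constraints. Linear equalities are handled by passing to the affine hull.

### 3.1 A Covering Criterion

The *nerve* of a finite family of sets is the simplicial complex formed by the index sets that have a common point. The nerve theorem is used in the following form [2, Section 3]. For a finite family of closed convex sets, choose a common point for each simplex of the nerve, send the barycenter of the simplex to that point, and extend affinely over the barycentric subdivision. The resulting map from the nerve to the union is a homotopy equivalence.

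Homology is reduced and taken modulo 2. A *chain* $Z$ is thus a family of index sets of equal size, and its boundary $\partial Z$ consists of the sets with one element fewer that lie in an odd number of members of $Z$.

Let $F_j$, $j\in J$, be the facets of $Y$. Their nerve has the homology of an $(n-1)$-sphere. Fix a chain $B$ of $n$-element sets in this nerve that represents the nonzero class. If $Y$ is simple, $B$ lists the facets through each vertex.

**Definition 3 (Fillings).** Given a nonempty finite index set $I$ disjoint from $J$, a *filling* is a chain $Z$ of $(n+1)$-element subsets of $I\cup J$ with $\partial Z=B$.

For $S\subseteq I\cup J$, write $F_S=Y\cap\bigcap_{j\in S\cap J}F_j$. The next lemma is a version, for convex sets, of the homological coverage criterion that de Silva and Ghrist [5] use for sensor networks.

**Lemma 2 (Covering a polytope).** *Closed convex sets $C_i\subseteq Y$, $i\in I$, cover $Y$ if and only if some filling $Z$ satisfies*

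$$
F_S\cap\bigcap_{i\in S\cap I}C_i\ne\varnothing\quad\text{for all }S\in Z .
$$

*Proof.* The condition says that $B$ is a boundary in the joint nerve of the $C_i$ and the facets. Let $A$ be the union of all these sets. The homotopy equivalence from the joint nerve to $A$ restricts to the corresponding one from the nerve of the facets to the boundary of $Y$. The condition therefore holds exactly when the nonzero class of that boundary vanishes in $A$.

If the $C_i$ cover $Y$, then $A=Y$ and the class vanishes. If they do not, then, being closed, they miss an interior point of $Y$. Radial projection from this point retracts $A$ onto the boundary of $Y$, so the class does not vanish. ∎

### 3.2 The Max–Min Formula

The parameter $x$ is suppressed in what follows, and $\sup\varnothing=-\infty$, $\min\varnothing=+\infty$.

**Theorem 2 (Optimal value from reverse problems).**

*(i) For finite concave functions $h_i$, $i\in I$, and with $Z$ ranging over the fillings,*

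$$
\min_{y\in Y}\ \max_{i\in I}h_i(y)=\max_Z\ \min_{S\in Z}r_S,\qquad r_S=\sup_{y\in F_S}\ \min_{i\in S\cap I}h_i(y).
$$

*(ii) Let $I=\{0,\dots,m\}$. If $0\in S$, put*

$$
\rho_S=\sup\{g_0(y):y\in F_S,\ g_i(y)>0\text{ for }i\in S\cap\{1,\dots,m\}\}.
$$

*If $0\notin S$, put $\rho_S=+\infty$ when these constraints are feasible and $\rho_S=-\infty$ otherwise. Then*

$$
\min\{g_0(y):y\in Y,\ g_i(y)\le0,\ i=1,\dots,m\}=\max_Z\ \min_{S\in Z}\rho_S .
$$

*Proof.* (i) For real $t$, the left side is at least $t$ exactly when the sets $C_i=\{y\in Y:h_i(y)\ge t\}$ cover $Y$. By Lemma 2 and the compactness of $F_S$, this holds exactly when some filling has $r_S\ge t$ for all its members.

(ii) Apply (i) to $h_0=g_0-t$ and $h_i=g_i$, $i\ge1$. By compactness, the optimal value exceeds $t$ exactly when $\min_Y\max_ih_i>0$. Moreover, $r_S>0$ exactly when $\rho_S>t$. The two sides thus exceed the same real numbers $t$. ∎

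Some remarks:

- Each $r_S$ and $\rho_S$ is the value of a convex problem. Those in (ii) with $0\in S$ are the reverse problems of [4, 17], restricted to $Y$ and with the inequalities $g_i\ge0$ made strict. Only their values are used, and their maximizers are never tested for feasibility.
- The fillings need not be listed. Whether one exists within $\{S:r_S\ge t\}$ is a linear system modulo 2, and the answer is the largest $t$ among the $r_S$ for which this system is solvable. The chain $B$ is found by linear programming and Gaussian elimination.
- With $N=\#I+\#J$, there are $\binom N{n+1}$ convex problems and $\binom Nn$ equations. Both counts are polynomial in $N$ if $n$ is bounded, or if $N-n$ is bounded, which is the regime singled out in [4].
- Errors of at most $\epsilon$ in the finite $r_S$ change the result by at most $\epsilon$. The same holds in (ii), provided that strict feasibility is decided correctly.

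### 3.3 Finite Adaptability

In the finite adaptability problem with right-hand-side uncertainty [3], one chooses a design $x$ and policies $z_1,\dots,z_k$ before the scenario $y\in Y$ is revealed:

$$
\begin{array}{rl}
\text{minimize} & c^Tx+\max_i d^Tz_i\\
\text{subject to} & \text{for each }y\in Y\text{ there is }i\text{ with }Ax+Dz_i\le b+Ey.
\end{array}\tag{4}
$$

The problem is NP-hard already for $k=2$ [3]. It was shown in [10], also by studying covers of $Y$ by convex sets, to be polynomial for $k\le3$ when $Y$ has boundedly many vertices (equivalently, boundedly many facets).

**Corollary 2 (Any number of policies).** *If $Y$ has $r$ facets, the optimal value of (4) is the least of the values of at most $2^{2^{k+r}}$ linear programs, each at most $2^{O(k+r)}$ times the size of the input. For rational data and fixed $k$ and $r$, Problem (4) is thus solvable in polynomial time, whatever the dimensions of $x$ and the $z_i$.*

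*Proof.* Apply Lemma 2 with $I=\{1,\dots,k\}$ and $C_i=\{y\in Y:Ax+Dz_i\le b+Ey\}$. A choice $(x,z)$ is feasible exactly when, for some filling $Z$, there are points $y_S\in F_S$ with

$$
Ax+Dz_i\le b+Ey_S\qquad(S\in Z,\ i\in S\cap I).
$$

For fixed $Z$ these conditions are linear in $x$, $z$, and the $y_S$. There are at most $2^{k+r}$ sets $S$, and hence at most $2^{2^{k+r}}$ fillings. ∎

## 4 An Elimination Framework for Multilevel Problems

### 4.1 Positive Formulas

**Definition 4 (Positive formulas).** A *positive formula* with $a$ blocks defines a set

$$
G=\{x\in\mathbb R^p:\ Q_1y_1\in\mathbb R^{n_1}\cdots Q_ay_a\in\mathbb R^{n_a}\ \ (x,y_1,\dots,y_a)\in\Phi\},\tag{5}
$$

where each $Q_j$ is $\exists$ or $\forall$, and $\Phi$ is a positive combination of convex sets $K_1,\dots,K_m$.

A universal quantifier is restricted to a polytope by adding one disjunct for each facet.

Lemma 1 used openness. For a single variable, an elementary argument handles arbitrary convex sets.

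**Lemma 3 (Eliminating one variable).** *Let $K_1,\dots,K_m\subseteq\mathbb R^p\times\mathbb R$ be convex. The sets*

$$
D_i=\{x:\inf K_i(x)=-\infty\},\qquad U_i=\{x:\sup K_i(x)=+\infty\},
$$

$$
T_{ij}=\{x:K_i(x)\cap\overline{K_j(x)}\ne\varnothing\}\quad(i\ne j)
$$

*are convex. The fibers $K_i(x)$ cover $\mathbb R$ if and only if, for some distinct indices $i_1,\dots,i_s$,*

$$
x\in D_{i_1}\cap U_{i_s}\cap\bigcap_{l<s}\left(T_{i_li_{l+1}}\cup T_{i_{l+1}i_l}\right).\tag{6}
$$

*Proof.* The set $D_i=\bigcap_{c\in\mathbb R}\pi(K_i\cap\{y\le c\})$ is convex, and similarly so is $U_i$. The set $T_{ij}$ is the projection of the convex set $K_i\cap\bigcap_{\epsilon>0}\big(K_j+\{0\}\times(-\epsilon,\epsilon)\big)$.

If (6) holds, the listed intervals have a connected union that is unbounded in both directions, so they cover $\mathbb R$.

Conversely, suppose that the fibers cover $\mathbb R$. Form a graph on the indices of the nonempty fibers by joining $i$ and $j$ when $x\in T_{ij}\cup T_{ji}$. If this graph were disconnected, $\mathbb R$ would be the union of two nonempty sets, neither meeting the closure of the other. Hence a path leads from a fiber that is unbounded below to one that is unbounded above. ∎

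**Theorem 3 (Elimination of quantifiers).** *The set (5) is a positive combination of $M$ convex sets, and hence a union of at most $2^M$ convex sets, where:*

*(i) for arbitrary convex $K_i$, one has $M<(m+1)^{2^n}$ with $n=n_1+\dots+n_a$;*

*(ii) for open $K_i$, one has $M<(m+1)^{(n_1+1)\cdots(n_a+1)}$ and, independently of all dimensions, $M\le\exp_a(m)$. Here $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$.*

*Proof.* The quantifiers are removed from the inside out. Before removing $\forall$, the current set is written as an intersection of unions, and before removing $\exists$, as a union of intersections. The quantifier then distributes over the outer operation.

(i) Remove one variable at a time. For $\forall$, Lemma 3 expresses the result through the $m^2+m$ sets $D_i,U_i,T_{ij}$. For $\exists$, finitely many intervals have a common point exactly when they meet pairwise, so the sets $\pi(K_i\cap K_j)$, $i\le j$, suffice. In both cases the new count $m'$ satisfies $m'+1\le(m+1)^2$.

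(ii) Remove one block at a time. For $\forall$, Theorem 1 expresses the result through the reverse sets. For $\exists$, Helly's theorem in the fibers does the same. The reverse sets are again open and convex, and their number $m'$ satisfies both $m'+1\le(m+1)^{n_j+1}$ and $m'\le2^m$. ∎

### 4.2 Linear Formulas with Few Disjunctions

Sentences of linear real arithmetic with $a$ quantifier blocks are complete for level $a$ of the polynomial hierarchy [16]. This hardness disappears when disjunctions are few.

**Theorem 4 (Fixed-parameter tractability).** *Consider a prenex formula of length $L$ with $p$ free variables and $a$ blocks of real quantifiers, the blocks being of any size. Let its quantifier-free part be built from rational linear inequalities, strict or not, using any number of conjunctions, at most $k$ disjunctions, and no negations. Whether some $x\in\mathbb Z^p$ satisfies the formula can be decided in time $F(a,k,p)\,L^{O(1)}$, with $F$ computable. The case $p=0$ is that of sentences.*

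*Proof.* Call a set a *shadow* if it is given as the projection of a system of strict and nonstrict linear inequalities. Choosing one side of each disjunction writes the quantifier-free part as a union of at most $2^k$ shadows. It is shown that one block can be removed from a union of $M$ shadows, with the new number of shadows and the factor of growth in their size depending on $M$ only.

An existential block is absorbed into the projections. Consider a universal block $y\in\mathbb R^n$, and discard the empty shadows by linear programming.

*Step 1: reducing the block to at most $M^2$ variables.* By Fourier–Motzkin elimination, which is not carried out, each shadow $K_i$ is defined by finitely many strict and nonstrict inequalities in $(x,y)$. Let $\Lambda_i\subseteq\mathbb R^n$ be the common kernel of their $y$-parts. This is the space of $y$-directions along which $K_i$, or equivalently its closure, is invariant.

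Suppose that the fibers over $x$ cover $\mathbb R^n$, and let $K_i(x)$ belong to a minimal subcover. Choose $y$ lying in no other member of the subcover, and for each other member choose an inequality violated at $(x,y)$. These inequalities remain violated on an affine subspace through $y$ of codimension at most $M-1$. That subspace therefore lies in $K_i(x)$, and so $\operatorname{codim}\Lambda_i\le M-1$.

Shadows with larger codimension may thus be discarded without changing the result. If none remain, the result is empty. Otherwise, the intersection of the remaining $\Lambda_i$ has a complement spanned by at most $M^2$ coordinate vectors, and all other coordinates of $y$ may be set to zero.

The $\Lambda_i$ can be computed in polynomial time. If the system giving $K_i$ has left side $Ax+By+Cz$, with $z$ projected out, then

$$
\Lambda_i=\{w:\exists z,z'\ \ Bw+Cz\le0,\ -Bw+Cz'\le0\}.
$$

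Being a subspace, this is also the projection of the linear hull of the displayed cone, which linear programming provides.

*Step 2: removing the remaining variables.* Apply Lemma 3 to each variable in turn. The sets in that lemma are shadows of at most a constant times the previous size:

- A nonempty fiber $K_i(x)$ is unbounded below or above exactly when $-B+Cz\le0$ or $B+Cz\le0$, respectively, is solvable. Here $B$ is the column of the variable being removed.
- The closure of a nonempty fiber $K_j(x)$ is obtained by making its system nonstrict. Hence $T_{ij}$ is described by system $i$ and the nonstrict system $j$ at a common $y$, together with a separate copy of system $j$.

Intersections of shadows are shadows, so expanding (6) gives the required union.

After $a$ blocks, the number of shadows and their growth in size depend on $a$ and $k$ only. Each is tested for a point with $x\in\mathbb Z^p$ by Lenstra's mixed-integer algorithm [13]. Strict inequalities are handled by maximizing a common slack, capped at 1, and checking that it is positive. ∎

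### 4.3 Integer Points of Nonconvex Sets

Three known results are needed, with polynomials taken to have integer coefficients and to be densely encoded.

- **F1.** In a fixed number of variables, quantifier elimination over the reals takes polynomial time [1].
- **F2.** Let a convex set in $\mathbb R^p$, with $p$ fixed, be given by a quantifier-free polynomial formula. Whether it contains an integer point is decidable in polynomial time, and if it does, it contains one of polynomial bit length [11].
- **F3.** If finitely many convex sets in $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have none [6].

**Theorem 5 (Integer feasibility of positive formulas).** *Fix the total number of variables in (5). If the $K_i$ are convex sets given by quantifier-free polynomial formulas, then whether $G\cap\mathbb Z^p\ne\varnothing$ can be decided in polynomial time. The number $m$ is unrestricted, and the sets need not be bounded or closed.*

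*Proof.* By Theorem 3(i), $G$ is a union of intersections of polynomially many convex sets $A_1,\dots,A_M$. Each $A_l$ is defined from boundedly many $K_i$ by a formula with boundedly many variables. By F1, quantifier-free descriptions of all the $A_l$ can be listed in polynomial time. The positive combination itself is not computed.

By F2, there is a box of polynomial bit length that contains an integer point of every intersection of the $A_l$ that has one. For each subfamily of at most $2^p$ of the $A_l$, find the lexicographically least integer point of its intersection with the box, using F2 and bisection. Test each point found for membership in $G$ by F1.

Suppose that $G$ contains an integer point. Then so does some intersection $\bigcap_{l\in T}A_l\subseteq G$. Let $x^*$ be its lexicographically least integer point in the box. The points of the box that precede $x^*$ form a convex set, which has no integer point in common with this intersection. By F3, at most $2^p$ of the $A_l$, $l\in T$, already exclude all of its integer points. Hence $x^*$ is among the points tested. ∎

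Two natural extensions are NP-hard, both already in two variables. One allows a negated convex set [8, Example 22], and the other lets the universal variable range over the integers [15].

## 5 Extremal Examples

**Theorem 6 (Sharpness).**

*(i) For every $d\ge1$, there is a reverse-convex set with $2d+2$ constraints whose projection to $\mathbb R^4$ needs at least $2^{2^d}$ constraints.*

*(ii) Let $N_0=6$ and $N_{j+1}=(N_j-2)!$. For every $j$, some positive formula in six open convex sets, with $2j$ blocks, defines a set that is not a union of fewer than $N_j$ convex sets.*

*(iii) Unless $\mathrm P=\mathrm{NP}$, the function $F(a,5,0)$ in Theorem 4 cannot be bounded by an exponential tower of fixed height in $a$.*

The three parts are proven by the following examples.

*Example 1 (A doubly exponential projection)*

The count uses a midpoint argument, as in [14]. Let $Y=[0,1]^d$ and $V=\{0,1\}^d$. For $A\subseteq V$, put

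$$
Y_A=\{y\in Y:\|y-u\|_1\ge\tfrac12\text{ for all }u\in V\setminus A\}.
$$

This is a polytope, because $\|y-u\|_1$ is affine on $Y$, and $Y_A\cap V=A$. No point is at distance less than $\frac12$ from two vertices, so $Y_A\cup Y_{V\setminus A}=Y$.

Choose distinct reals $t_A$, let $x_A=(t_A,t_A^2,t_A^3,t_A^4)$, and define

$$
P_1=\operatorname{conv}\bigcup_A\{x_A\}\times Y_A,\qquad P_2=\operatorname{conv}\bigcup_A\{x_A\}\times Y_{V\setminus A}.
$$

For $A\ne A'$, let $\bar x$ be the midpoint of $x_A$ and $x_{A'}$, and let $u$ belong to exactly one of $A$ and $A'$. The polynomial $(t-t_A)^2(t-t_{A'})^2$ defines an affine function of $x$ that vanishes at $x_A$ and $x_{A'}$ and is positive at the other chosen points. Hence $P_1(\bar x)=\frac12(Y_A+Y_{A'})$. This set misses $u$, since $u$ is a vertex of $Y$ and lies in only one of the two summands. In the same way, $u\notin P_2(\bar x)$.

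Choose $\epsilon>0$ smaller than the distances from the finitely many points $(\bar x,u)$ to $P_1\cup P_2$. Impose the $2d$ bounds $y\in Y$ and the two concave constraints

$$
\epsilon-\operatorname{dist}\big((x,y),P_i\big)\le0,\qquad i=1,2.
$$

Every $x_A$ is an infeasible parameter, while every midpoint $\bar x$ is feasible. A convex set of infeasible parameters thus contains at most one of the $2^{2^d}$ points $x_A$. This proves (i). ∎

*Example 2 (Trading disjunctions for quantifiers)*

Consider $N\le k!$ polyhedra $\{x:A_lx\le b_l\}$. Assign to them distinct vectors $\sigma_l\in\mathbb R^k$, each a permutation of $(0,\dots,k-1)$. Let $W$ be the linear system

$$
w\ge0,\quad\lambda=\sum_lw_l\ge1,\quad s=\sum_lw_l\sigma_l,\quad A_lx\le b_l+(\lambda-w_l)\mathbf 1\quad(l=1,\dots,N).
$$

Then $x$ lies in the union of the polyhedra if and only if

$$
\exists(w,\lambda,s)\ \forall y:\quad[y\le0]\ \vee\ \bigvee_{i=1}^k[s_i\le y\le s_i+\lambda]\ \vee\ [y\ge k\lambda\text{ and }W].\tag{7}
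$$

Indeed, if $A_lx\le b_l$, it suffices to take $w=\lambda e_l$ with $\lambda$ large.

Conversely, assume (7). Large values of $y$ force $W$. The $k$ intervals of length $\lambda$ must then cover $(0,k\lambda)$, so they tile it, and $s/\lambda$ is a permutation of $(0,\dots,k-1)$. All such vectors have the same Euclidean norm, and $s/\lambda$ is a convex combination of the $\sigma_l$. Strict convexity of the ball gives $w=\lambda e_l$ for some $l$, and hence $A_lx\le b_l$.

Formula (7) replaces $k!$ polyhedra by $k+2$ at the price of two blocks, and the same replacement may be applied to its own quantifier-free part. Six closed polyhedra and $2j$ blocks therefore define the set $\{1,\dots,N_j\}\subset\mathbb R$.

To obtain open sets, relax every inequality by a new free variable $\epsilon$. The set of pairs $(x,\epsilon)$ so defined is closed. Indeed, universal quantifiers preserve closedness, and a closed set defined by a linear formula is a finite union of closed polyhedra, whose projections are closed. For small $\epsilon>0$, the half-integers between $1$ and $N_j$ are thus still excluded. Fixing such an $\epsilon$ and making the inequalities strict retains $1,\dots,N_j$, no two of which lie in a common convex subset. This proves (ii). ∎

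*Example 3 (Hardness with five disjunctions)*

The argument follows the pattern of the nonelementary lower bounds of Frick and Grohe [7]. Let positive integers $c_1,\dots,c_q$ have sum $2b$. The intervals $[x_i,x_i+c_i]$ can be placed so that, together with

$$
(-\infty,0],\qquad[b,b+1],\qquad[2b+1,\infty),
$$

they cover $\mathbb R$, if and only if the $c_i$ split into two groups of sum $b$. This is because the two gaps have total length $2b$ and must be tiled exactly. The NP-hard partition problem is thus an $\exists\forall$ sentence about a union of $q+3$ polyhedra.

While the number $N$ of polyhedra exceeds six, apply (7) with the least $k\ge4$ satisfying $k!\ge N$. Since $k!\ge2^k$ for $k\ge4$, this ends after $O(\log^*q)$ rounds. Each round adds two terms to every existing inequality and $O(Nk)$ further entries.

The final sentence has polynomial length, at most five disjunctions, and $a=O(\log^*q)$ blocks. A tower of fixed height in $a$ is bounded by a polynomial in $q$, so such a bound on $F(a,5,0)$ would put the partition problem in P. This proves (iii). ∎

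## 6 Concluding Remarks

The reverse problems that enumeration methods use to generate candidate solutions have been shown to determine the RCP problem's feasibility, and to do so monotonically. This gives an elimination theorem for concave constraints whose cost is independent of the dimension. Over a polytope, it also gives the optimal value without any regularity assumption.

The results have limits. Theorem 2 returns the optimal value and not a minimizer. The dimension-free bounds are proven for open convex sets and for linear formulas, while the bound for arbitrary convex sets depends on the number of quantified variables. The algorithms of Corollary 2 and Section 4 are polynomial but are not proposed as practical methods.

One quantitative question remains. If $f(m)$ is the largest number of constraints needed for a projection of a set with $m$ concave constraints, then Theorems 1 and 6 place $\log_2\log_2f(m)$ between $m/2-O(1)$ and $m$. The correct coefficient of $m$ is not known.

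## References

1. Basu, S., Pollack, R., Roy, M.-F.: On the combinatorial and algebraic complexity of quantifier elimination. J. ACM 43 (1996)
2. Bauer, U., Kerber, M., Roll, F., Rolle, A.: A unified view on the functorial nerve theorem and its variations. Expo. Math. 41 (2023)
3. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Autom. Control 55 (2010)
4. Bunin, G.A.: Extended reverse-convex programming: an approximate enumeration approach to global optimization. arXiv:1308.2828
5. de Silva, V., Ghrist, R.: Coordinate-free coverage in sensor networks with controlled boundaries via homology. Int. J. Robot. Res. 25 (2006)
6. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. 3 (1973)
7. Frick, M., Grohe, M.: The complexity of first-order and monadic second-order logic revisited. Ann. Pure Appl. Logic 130 (2004)
8. Hildebrand, R., Göß, A.: Complexity of integer programming in reverse convex sets via boundary hyperplane cover. arXiv:2409.05308
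9. Hillestad, R.J., Jacobsen, S.E.: Reverse convex programming. Appl. Math. Optim. 6 (1980)
10. Kedad-Sidhoum, S., Medvedev, A., Meunier, F.: Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399
11. Khachiyan, L., Porkolab, L.: Integer optimization on convex semialgebraic sets. Discrete Comput. Geom. 23 (2000)
12. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fund. Math. 14 (1929)
13. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. 8 (1983)
14. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. 47 (2022)
15. Schöning, U.: Complexity of Presburger arithmetic with fixed quantifier dimension. Theory Comput. Syst. 30 (1997)
16. Sontag, E.D.: Real addition and the polynomial hierarchy. Inform. Process. Lett. 20 (1985)
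17. Ueing, U.: A combinatorial method to compute a global solution of certain non-convex optimization problems. In: Lootsma, F.A. (ed.) Numerical Methods for Non-linear Optimization. Academic Press (1972)
18. Zangwill, W.I.: The piecewise concave function. Manag. Sci. 13 (1967)
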